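# Representation of Sparse Expansions in Unknown Orthogonal Polynomial Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sums $f$ of $M$ terms, each of which is a multiple of a Jacobi, Laguerre or Hermite polynomial or of a power, with its own unknown degree, parameters and affine change of variable. We show that $f$ is determined by $\mathcal O(M^2)$ derivative values at any point that is not the centre of one of the powers. We then derive a deterministic algorithm that uses $\mathcal O(M^3)$ such values and a number of exact operations that is polynomial in $M$ and independent of the degrees. If no two of the bases differ merely by integer shifts of their parameters, it finds the bases, degrees and initial values of at most $M$ terms whose sum equals $f$ up to a computed polynomial of degree $\mathcal O(M^4)$. As an application, we recover a sum of $M$ zonal harmonics on the two-dimensional sphere from its derivatives at one point, including the unknown axes of all terms above a degree of order $M^3$.

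*Key words:* Legendre polynomials, classical orthogonal polynomials, sparse polynomial expansions, annihilating operators, spherical harmonics.

## 1. Introduction

Many functions of high degree have only a few terms in a suitable basis, and one would like to find these terms at a cost governed by their number. For Legendre and Jacobi expansions this can be done from random samples, by $\ell^1$-minimization (Rauhut & Ward, 2012) or, under assumptions on the support, in sublinear time (Gilbert et al., 2020).

A deterministic approach is due to (Peter, Plonka & Roşca, 2013). They recover an $M$-sparse Legendre expansion of any degree from $2M$ derivative values at the point $1$, and ask for extensions to other polynomial families and to spherical harmonics. Their algorithm is an instance of Prony's method for eigenfunctions of a linear operator, see (Grigoriev et al., 1991; Peter & Plonka, 2013; Stampfer & Plonka, 2020). This method requires all terms to be eigenfunctions of the same operator, and the operator to be known.

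Less is known when the basis has to be found as well. One unknown shift, common to all terms, can be computed for the power, Chebyshev and Pochhammer bases (Lakshman & Saunders, 1996; Giesbrecht et al., 2003). Unknown parameters of a Chebyshev recurrence are treated in (Imamoglu et al., 2018). Sums of powers $(x-u_j)^{n_j}$ with different centres are reconstructed in (García-Marco et al., 2017), from dense input and under conditions on the exponents and centres. From that paper we take the idea of replacing the annihilating polynomial by a small annihilating differential operator. A related idea for moment problems appears in (Batenkov, 2009).

For orthogonal polynomials this idea meets an obstacle. Their differential equations are reducible, so an operator that annihilates a sum need not annihilate its parts. Indeed, every polynomial satisfies an equation of order one. General factorization methods such as (van Hoeij, 1997) rely on degree bounds that grow with the local exponents, and hence with the degrees of the terms.

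In this paper we study sums in which every term may come from a different unknown classical basis. An example is

$$f(x)=\sum_{j=1}^M c_j\,P_{n_j}(a_jx+b_j), \tag{1.1}$$

with Legendre polynomials $P_n$, unknown degrees $n_j$ and unknown complex $a_j\ne0$, $b_j$, $c_j$. We call two bases contiguous if they differ only by integer shifts of the Jacobi or Laguerre parameters. The data are derivative values at a point $x_0$ that is not the centre of a power occurring in $f$. We prove the following.

- The function $f$ is determined by $52M^2$ values (Corollary 3).
- A linear relation among $m$ classical polynomials of degree at least $60m^2$ splits into relations among contiguous bases (Theorem 5).
- Let $T=3\cdot10^5M^3$, and suppose that no two different bases in $f$ are contiguous. From $100M^3$ values one can compute a representation of $f$ by at most $M$ terms and a polynomial of degree less than $MT$ (Theorem 9). For (1.1), this identifies every term of degree at least $(M+1)T$. It identifies all terms if all degrees are at least $T$.
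- A sum of $M$ zonal harmonics with arbitrary axes can be recovered from its derivatives of order less than $102M^3$ at one point. The axes are identified in all degrees above $T$ (Theorem 11).

The main observation is that a classical equation of high degree is reducible only by means of rational functions of high degree. Such functions cannot arise from the small matrices attached to $M$ terms, so the equations behave as if they were irreducible.

We count exact arithmetic operations, comparisons, integrality tests, and computations of the zeros of a polynomial of degree $\mathcal O(M)$. The number of these operations is polynomial in $M$ alone. Each term is returned by its basis, its degree and its initial values at $x_0$. Its coefficient then follows by evaluating one basis polynomial or its derivative at $x_0$. We do not count this last evaluation, whose cost depends on the degree.

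## 2. Properties of classical polynomials

A *classical basis* is one of the following sequences $(p_n)_{n\ge0}$, normalized to be monic. Here $u\ne v$ and $a\ne0$ are complex, and $\alpha,\beta>-1$ are real.

| type | $p_n$, up to a factor | $\sigma$ | $w$ |
|---|---|---|---|
| Jacobi | $P_n^{(\alpha,\beta)}\big(\frac{2x-u-v}{u-v}\big)$ | $(x-u)(x-v)$ | $(x-u)^\alpha(x-v)^\beta$ |
| Laguerre | $L_n^{(\alpha)}(a(x-u))$ | $x-u$ | $(x-u)^\alpha e^{-ax}$ |
| Hermite | $H_n(a(x-u))$ | $1$ | $e^{-a^2(x-u)^2}$ |
| power with centre $u$ | $(x-u)^n$ | $x-u$ | not needed |

Statements about $(u,\alpha)$ always apply to $(v,\beta)$ as well. For the standard facts below, see (Nikiforov & Uvarov, 1988).

Write $\partial=d/dx$. For the first three types, $p_n$ solves

$$\mathcal Ly+\lambda_ny=0,\qquad \mathcal L=\sigma\partial^2+\tau\partial,\quad \tau=\frac{(\sigma w)'}{w},\quad \lambda_n=-n\tau'-\binom n2\sigma''. \tag{2.1}$$

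At a zero $u$ of $\sigma$ the exponents are $0$ and $-\alpha<1$. In particular $p_n(u)\neq0$. For powers, (2.1) stands for the equation with $\mathcal L=\sigma\partial$ and $\lambda_n=-n$. In every basis the $\lambda_n$ are pairwise distinct, and $\lambda_0=0$.

Two bases are *contiguous* if they have the same type and the same $\sigma$ and, for the first three types, the quotient of their weights $w$ is rational. The equivalence classes are called *classes*. The polynomials $p_n'/n$ form the *derived basis*, in which $\alpha$ and $\beta$ are increased by one. Two bases are equal, or contiguous, exactly when their derived bases are.

An *index* $e$ consists of a basis and a degree $n$. We denote its polynomial by $p_e$, the solution space of (2.1) by $V_e$, and the dimension of this space by $r_e\in\{1,2\}$. Solutions are considered on a small disc near $x_0$ that avoids the zeros of the finitely many $\sigma$ involved.

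To $y\in V_e$ we attach the *solution vector* $\mathbf y=(y,\sigma y')^T$, or $\mathbf y=(y)$ for powers. Then

$$\sigma\mathbf y'=B\mathbf y,\qquad B=\begin{pmatrix}0&1\\-\lambda_n\sigma&\sigma'-\tau\end{pmatrix}\quad\text{or}\quad B=(n). \tag{2.2}$$

For $r_e=2$, a fundamental matrix of (2.2) has determinant $c/w$ with a constant $c\neq0$.

The *height* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. It is subadditive under sums, products and quotients. The *degree* of a rational function is the degree of its numerator minus that of its denominator.

**Lemma 1.** *Let $e$ be an index with $r_e=2$ and degree $n\ge1$.*

*(i) Near each zero of $\sigma$, some solution is not single-valued. The rational solutions are the multiples of $p_e$.*

*(ii) Suppose that $b\,\mathbf y=0$ for a nonzero $y\in V_e$ and a nonzero row $b=(b_1,b_2)$ of rational functions of height at most $h$. Then $n\le2h+1$.*

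**Proof.** (i) If $\alpha\notin\mathbb Z$, then $1/w$ is not single-valued near $u$. If $\alpha\in\mathbb Z$, consider the function of the second kind

$$\frac1{w(x)}\int\frac{p_e(t)w(t)}{x-t}\,dt,$$

where the integral runs over the segment or ray of orthogonality. It solves (2.1) and changes by $\pm2\pi i\,p_e$ along a small loop around $u$. Hence not all solutions are rational. This also holds for the Hermite type, where $1/w$ is not rational. The rational solutions therefore form a space of dimension one.

(ii) We have $b_2\ne0$, and $\eta=y'/y=-b_1/(b_2\sigma)$ has at most $2h$ poles outside the zeros of $\sigma$. All zeros of $y$ outside the zeros of $\sigma$ are simple. It suffices to find $n-1$ of them.

If $y$ is a multiple of $p=p_e$, there are $n$. Otherwise $\sigma(py'-p'y)=c/w$ with $c\ne0$, so that

$$z:=wy=\frac{c}{\sigma(p\eta-p')}$$

is rational. It solves the adjoint equation $(\sigma z)''-(\tau z)'+\lambda_nz=0$, whose exponents at $u$ are $0$ and $\alpha>-1$. Thus $z$ is a polynomial, and it vanishes at $u$ to order at most $\max(\alpha,0)$. Comparing leading coefficients, we find for its degree $k$ that

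$$(k+n+1)\Big((k+2-n)\frac{\sigma''}2-\tau'\Big)=0.$$

This is impossible for the Laguerre and Hermite types. For the Jacobi type it gives $k=n+\alpha+\beta$. Then $z$ has at least $n+\min(\alpha,0)+\min(\beta,0)>n-2$ zeros different from $u$ and $v$. □

We need a family of functions that is closed under differentiation. Let $\mathcal G_d(e)$ be the space of rows $\sigma^{-d}b$, where $b$ consists of $r_e$ polynomials of degree at most $3d$. Then $\mathcal G_d(e)\subset\mathcal G_{d+1}(e)$ and $\dim\mathcal G_d(e)\le2(3d+1)$. A function $g\,\mathbf y$ with $g\in\mathcal G_d(e)$ and $y\in V_e$ is called a *term of size $d$* with index $e$. In particular, $y$ itself is a term of size $0$. By (2.2),

$$(\sigma^{-d}b\,\mathbf y)'=\sigma^{-d-1}(\sigma b'-d\sigma'b+bB)\,\mathbf y,\qquad x\,\sigma^{-d}b\,\mathbf y=\sigma^{-d-1}(x\sigma b)\,\mathbf y.$$

The *degree* of a differential operator with polynomial coefficients is the largest degree of its coefficients. If $R$ has order at most $\rho$ and degree at most $\delta$, it follows that

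$$R(g\,\mathbf y)=\tilde g\,\mathbf y\quad\text{for all }y\in V_e,\qquad \tilde g\in\mathcal G_{d+\rho+\delta}(e), \tag{2.3}$$

where $\tilde g$ depends linearly on $R$.

## 3. Representation of sparse mixed expansions

Our object is the expansion

$$f=\sum_{j=1}^Mc_j\,p_{e_j}, \tag{3.1}$$

with distinct indices $e_j$ of degrees $n_j$ and nonzero complex coefficients. Fewer than $M$ terms are also allowed. Throughout, power bases with centre $x_0$ are excluded, since $(x-x_0)^n$ cannot be seen in derivatives of order less than $n$.

Both main results of this section come from one matrix. Let $e_1,\dots,e_m$ be indices, not necessarily distinct, and let $g_j\in\mathcal G_d(e_j)$. Put

$$\ell=d+2m,\qquad K=6m\ell.$$

Let $g_j^{[k]}$ be the row in (2.3) that represents the $k$-th derivative of $g_j\mathbf y$, and define

$$\mathbf A=(\mathbf A_1,\dots,\mathbf A_m)=\big(g_1^{[k]},\dots,g_m^{[k]}\big)_{k=0}^{2m}.$$

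This matrix has at most $2m$ columns. The blocks $\tilde{\mathbf A}_j=\sigma_j^{\ell}\mathbf A_j$ have polynomial entries of degree at most $3\ell$. Hence all minors of $\tilde{\mathbf A}=(\tilde{\mathbf A}_1,\dots,\tilde{\mathbf A}_m)$ have degree at most $K$, whatever the degrees $n_j$ are.

Let $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_m)$ consist of fundamental matrices of the systems (2.2). Then $\mathbf A\Phi$ is a Wronskian matrix of analytic functions. Its rank $s$ is the dimension of their span, its first $s$ rows are independent, and its kernel is spanned by constant vectors. Consequently, over the field of meromorphic functions,

$$\ker\mathbf A\ \text{ is spanned by the vectors }(\mathbf y_j)_j\text{ with }y_j\in V_{e_j},\ \sum_jg_j\mathbf y_j=0. \tag{3.2}$$

The same holds for every selection of blocks.

Our first result is a zero estimate of a classical kind, compare (Bertrand & Beukers, 1985). We include a proof because the bound must be independent of the degrees and parameters, also when $x_0$ is a singular point.

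**Theorem 2.** *If $z=\sum_{j=1}^mg_j\mathbf y_j$ is nonzero and meromorphic at $x_0$, then*

$$\operatorname{ord}_{x_0}z<6m(d+2m)+2m.$$

**Proof.** The stacked vector $Y=(\mathbf y_j)_j$ satisfies $(x-x_0)Y'=EY$, where $E$ is rational and holomorphic at $x_0$. By (2.2), each eigenvalue of $E(x_0)$ is $0$, $-\alpha_j$ or $-\beta_j$, and so is less than $1$.

Let $\mathbf A^{(s)}$ consist of the first $s$ rows of $\mathbf A$. Choose an invertible $s\times s$ submatrix $\mathbf S$ of $\mathbf A^{(s)}$ whose determinant has the least order at $x_0$. By Cramer's rule, $\mathbf U=\mathbf S^{-1}\mathbf A^{(s)}$ is holomorphic at $x_0$. It contains the identity matrix as a submatrix.

The next row of $\mathbf A$ depends on the first $s$ rows, so the row space of $\mathbf U$ is stable under $b\mapsto(x-x_0)b'+bE$. Thus

$$(x-x_0)\mathbf U'+\mathbf UE=C\,\mathbf U$$

for a rational matrix $C$. The columns of the identity submatrix show that $C$ is holomorphic at $x_0$. We obtain $\mathbf U(x_0)E(x_0)=C(x_0)\mathbf U(x_0)$. Since $\mathbf U(x_0)$ has full row rank, all eigenvalues of $C(x_0)$ are eigenvalues of $E(x_0)$.

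The vector

$$Z=\mathbf UY=\mathbf S^{-1}(z,z',\dots,z^{(s-1)})^T$$

is nonzero and meromorphic at $x_0$, and $(x-x_0)Z'=CZ$. Its order is therefore an integer eigenvalue of $C(x_0)$, hence at most $0$. On the other hand, the entries of $\mathbf S^{-1}$ are polynomials divided by a minor of $\tilde{\mathbf A}$. This gives

$$0\ge\operatorname{ord}_{x_0}Z\ge\operatorname{ord}_{x_0}z-(s-1)-K.$$

Since $s\le2m$, the assertion follows. □

Taking $d=0$ and $m=2M$, we obtain the following.

**Corollary 3.** *Two expansions (3.1) with the same values $f^{(k)}(x_0)$, $0\le k<52M^2$, are the same polynomial.*

We turn to the uniqueness of the individual terms. The next lemma is a quantitative substitute for the usual description, by Schur's lemma, of the submodules of a sum of simple modules.

**Lemma 4.** *Suppose that $n_j\ge5K$ for all $j$. Then there are a set $J\subset\{1,\dots,m\}$ and rational matrices $G_{ji}$, for $j\in J$ and $i\notin J$, with the following properties.*

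*(i) $G_{ji}$ maps solution vectors of $e_i$ to solution vectors of $e_j$. For $y_j\in V_{e_j}$, the relation $\sum_{j=1}^mg_j\mathbf y_j=0$ holds if and only if*

$$\mathbf y_j=\sum_{i\notin J}G_{ji}\,\mathbf y_i\qquad\text{for all }j\in J. \tag{3.3}$$

*(ii) If $G_{ji}\ne0$, then the bases of $e_i$ and $e_j$ are contiguous, $|n_i-n_j|\le11K$, and the rows of $G_{ji}$ lie in $\mathcal G_{2K}(e_i)$.*

**Proof.** (i) Choose $J$ maximal such that the columns of $\mathbf A_J=(\mathbf A_j)_{j\in J}$ are independent. For $i\notin J$, the kernel of $(\mathbf A_J,\mathbf A_i)$ is nonzero and projects injectively to the $i$-th block.

We claim that this kernel has dimension $r_{e_i}$. Otherwise its dimension is $1$ and $r_{e_i}=2$. The kernel of $(\tilde{\mathbf A}_J,\tilde{\mathbf A}_i)$ is then spanned by a vector of minors. By (3.2), some nonzero solution vector $\mathbf y_i$ is proportional to a polynomial vector of degree at most $K$. This contradicts Lemma 1(ii).

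Hence $\mathbf A_i=-\sum_{j\in J}\mathbf A_jG_{ji}$ with unique rational matrices $G_{ji}$. By (3.2), applied to $(\mathbf A_J,\mathbf A_i)$, they map solution vectors to solution vectors. For $Y=(\mathbf y_j)_j$ we have

$$\mathbf AY=\sum_{j\in J}\mathbf A_j\Big(\mathbf y_j-\sum_{i\notin J}G_{ji}\mathbf y_i\Big),$$

which proves the equivalence.

(ii) Let $G=G_{ji}\ne0$. By Cramer's rule, each entry of $G$ is $\sigma_j^\ell\sigma_i^{-\ell}$ times a quotient of minors of $\tilde{\mathbf A}$. Its height is at most $K+2\ell\le2K$. By (i), $G=\Phi_jC\Phi_i^{-1}$ with a constant matrix $C\neq0$.

If $C$ is not injective, then $r_{e_i}=2$ and a nonzero row of $G$ annihilates a nonzero solution vector. If $C$ is not surjective, then $r_{e_j}=2$ and a nonzero column of $G$ is proportional to a solution vector. Both cases contradict Lemma 1(ii), since $5K>4K+1$. Thus $G$ is invertible.

For powers, $G=c\,(x-u_j)^{n_j}(x-u_i)^{-n_i}$. The height bound forces $u_i=u_j$ and $|n_i-n_j|\le2K$.

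In the other cases the two equations have multivalued solutions near the same points, because $G$ is rational and invertible. Lemma 1(i) gives $\sigma_i=\sigma_j$, so the types agree. Since $\det G=c\,w_i/w_j$ is rational, the bases are contiguous. The vector $G\,\mathbf p_{e_i}$ is rational, hence a nonzero multiple of $\mathbf p_{e_j}$. The entries of $G$ and $G^{-1}$ have height at most $10K$, and therefore $|n_i-n_j|\le10K+1$.

Finally, $G=\Phi_jC\Phi_i^{-1}$ has no finite poles outside the zeros of $\sigma_i$. So $\sigma_i^{2K}G$ is polynomial of degree at most $6K$. □

The *class sums* of a sum of terms are obtained by collecting the terms whose bases lie in one class.

**Theorem 5.** *(i) Suppose that a sum of $m$ terms of size $d$ vanishes, and that all indices have degree at least $30m(d+2m)$. Then every class sum vanishes.*

*(ii) Let the degrees be arbitrary. If $\sum_{j=1}^mc_jp_{e_j}$ has degree less than an integer $k_0\ge0$, then every class sum has degree less than $k_0+60m^3$.*

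**Proof.** (i) By Lemma 4(ii), the equations (3.3) couple only indices of the same class. They remain valid if all $\mathbf y_j$ outside one class are replaced by zero.

(ii) Consider the $m+1$ intervals $[k,k+60m^2)$ with $k=k_0+60m^2i$, $0\le i\le m$. One of them contains no $n_j$. Differentiating $k$ times removes the terms with $n_j<k$. It turns the others into multiples of classical polynomials of degree at least $60m^2$, whose sum is zero. By (i) with $d=0$, the $k$-th derivative of every class sum vanishes. □

For instance, any $m$ pairwise non-proportional polynomials $P_{n_j}(a_jx+b_j)$ with $a_j\neq0$ and $n_j\ge60m^2$ are linearly independent.

## 4. Reconstruction scheme for sparse mixed expansions

We first construct annihilating operators and use them to continue the given data. We then read a list of possible indices from one such operator. The dimension count in the next lemma is standard, see (Bostan et al., 2012).

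**Lemma 6.** *Let $V=V_{e_1}+\dots+V_{e_M}$.*

*(i) Some nonzero operator of order and degree at most $12M$ annihilates $V$.*

*(ii) Some operator $S$ of order at most $2M$ and degree at most $12M^2$ has exactly the solution space $V$.*

**Proof.** (i) There are $(12M+1)^2$ unknown coefficients. By (2.3), it suffices to impose $2M(72M+1)<(12M+1)^2$ homogeneous linear conditions.

(ii) Form $\mathbf A$ with $m=M$, $d=0$ and $g_j\mathbf y=y$. Its rank is $s=\dim V$. Its first $s+1$ rows satisfy a linear relation whose coefficients are, up to sign, minors of $\tilde{\mathbf A}$, with the last one nonzero. This relation is an operator of order $s$ and degree at most $K=12M^2$ that annihilates $V$. □

For a nonzero operator $R$ with rational coefficients, the nonzero indicial polynomials $I_u$ and $I_\infty$ are defined by

$$R\,(x-u)^s=\big(I_u(s)+\mathcal O(x-u)\big)(x-u)^{s+\mu},\qquad R\,x^s=\big(I_\infty(s)+\mathcal O(1/x)\big)x^{s+\mu'},$$

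with suitable integers $\mu$ and $\mu'$.

**Lemma 7.** *Let $f$ be as in (3.1). From $f^{(k)}(x_0)$, $0\le k<100M^3$, the first $\nu$ Taylor coefficients of $f$ at $x_0$ can be computed with a number of operations polynomial in $M$ and $\nu$.*

**Proof.** Let $\mathcal I$ be the space of operators of order at most $2M$ and degree at most $12M^2$ that annihilate $f$. For any operator $R$ within these bounds, $Rf$ is a sum of $M$ terms of size $12M^2+2M$. By Theorem 2, it is zero if its first $72M^3+24M^2+2M$ Taylor coefficients vanish. These linear conditions on $R$ involve only the given values. Hence we can compute a basis of $\mathcal I$.

The operator $S$ of Lemma 6 lies in $\mathcal I$. Its solutions have moderate growth at $x_0$, so $x_0$ is an ordinary or regular singular point of $S$. By Frobenius' method, the largest integer zero of its indicial polynomial at $x_0$ is the order of a meromorphic solution. By Theorem 2, this zero is less than $12M^2+2M$. Moreover, $\mu\le12M^2$ for $S$.

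We may assume $\nu\ge100M^3$. Solve a linear system for a polynomial $\tilde f$ of degree less than $\nu+12M^2+2M$ that matches the given values and satisfies

$$\operatorname{ord}_{x_0}R\tilde f\ge\nu+12M^2\qquad\text{for all }R\in\mathcal I.$$

The Taylor polynomial of $f$ is a solution. Suppose that for some solution the order $k$ of $\tilde f-f$ is less than $\nu$. Since $k\ge100M^3$, the function $S\tilde f=S(\tilde f-f)$ has order exactly $k+\mu<\nu+12M^2$, a contradiction. □

From now on we assume:

**(A)** Any two bases occurring in (3.1) are equal or not contiguous.

We fix

$$T=3\cdot10^5M^3,\qquad d_1=312M^2.$$

For $R=\sum_ir_i(x)\partial^i$ and $\epsilon\in\{0,1\}$, let $\chi_\epsilon(R)$ be the polynomial $\sum\operatorname{lc}(r_i)\,\xi^i$. Here $\operatorname{lc}$ is the leading coefficient at infinity, and the sum runs over those $i$ for which $\deg r_i+\epsilon i$ is maximal. By the Leibniz rule, $\chi_\epsilon$ is multiplicative on operators with rational coefficients.

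For nonzero $R$ with polynomial coefficients, let $\mathcal C(R)$ be the list of all indices of degree $n\ge T$ that satisfy the following conditions.

- **(C1)** Every zero of $\sigma$ is a zero of the coefficient of the highest derivative in $R$.
- **(C2)** $n$ differs from a zero of $I_\infty$ by an integer of modulus at most $T$.
- **(C3)** For the Jacobi and Laguerre types, $-\alpha$ differs from a zero of $I_u$ by an integer of modulus at most $T$. The same holds for $(v,\beta)$.
- **(C4)** For the Laguerre type, $a$ is a zero of $\chi_0(R)$. For the Hermite type, $2a^2$ is a zero of $\chi_1(R)$, and $-2a^2u$ is a zero of $\chi_0(R^*)$, where $R^*$ arises from $R$ by the substitution $\partial\mapsto\partial+2a^2x$.

If $R$ has order and degree at most $12M$, this list has polynomially many entries and can be computed with polynomially many operations. The use of local exponents is familiar from the factorization of differential operators. The content of the next lemma is that shifts bounded in terms of $M$ suffice.

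**Lemma 8.** *Let $f$ satisfy (A), and let $n_j\ge T$ for all $j$. Let $R\ne0$ have order and degree at most $12M$, with $Rf=0$. Then all $e_j$ lie in $\mathcal C(R)$. Moreover, $f$ is a sum of terms $g\,\mathbf p_{e_j}$ of size $d_1$, each of which is annihilated by $R$.*

**Proof.** Write $Ry=g_j\mathbf y$ on $V_{e_j}$, with $g_j\in\mathcal G_{24M}(e_j)$. Lemma 4 applies with $K\le156M^2$. For $i\notin J$, define $\hat g_i\in\mathcal G_{d_1}(e_i)$ by

$$\hat g_i\,\mathbf y=y+\sum_{j\in J}(G_{ji}\mathbf y)_1,\qquad y\in V_{e_i},$$

where the subscript $1$ denotes the first component. By Lemma 4(i), $R(\hat g_i\mathbf y)=0$ for all $y\in V_{e_i}$.

Join $i$ and $j$ by an edge if $G_{ji}\neq0$. Since $Rf=0$, the vectors $c_j\mathbf p_{e_j}$ satisfy (3.3). For each connected component $X$ it follows that

$$\sum_{j\in X}c_jp_{e_j}=\sum_{i\in X\setminus J}c_i\,\hat g_i\,\mathbf p_{e_i}.$$

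Summation over $X$ proves the last assertion.

By (A) and Lemma 4(ii), the polynomials on the left are distinct elements of one basis. The sum is therefore nonzero, and $\hat g_i\ne0$ for some $i\in X\setminus J$. We show that this $e_i$ satisfies (C1)–(C4) with integer shifts of modulus at most $12d_1$. This suffices, because the degrees in $X$ differ by at most $11KM$, and $12d_1+11KM\le T$. We write $g=\hat g_i$, $d=d_1$, $p=p_{e_i}$, $n=n_i$ and $\varphi=g\,\mathbf p$.

For a power, $\varphi$ is a nonzero solution of $R$ that vanishes at $u$ to order at least $n-d\ge12M$. This gives (C1). Its degree is a zero of $I_\infty$ and differs from $n$ by at most $2d$. This gives (C2).

Now let $r_{e_i}=2$. The entries of $g$ have height at most $3d$, so the map $y\mapsto g\,\mathbf y$ is injective by Lemma 1(ii). It commutes with analytic continuation. By Lemma 1(i), $R$ has a multivalued solution near each zero of $\sigma$. This gives (C1).

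Let $\tilde g\in\mathcal G_{d+1}(e_i)$ represent the derivative of $g\,\mathbf y$, and let $\kappa$ be the determinant with rows $g$ and $\tilde g$. By injectivity $\kappa\ne0$, and $\sigma^{2d+1}\kappa$ is a polynomial of degree at most $6d+3$. At a zero $u$ of $\sigma$ and at infinity, this means

$$-2d-1\le\operatorname{ord}_u\kappa\le4d+2,\qquad\deg\kappa\ge-4d-2.$$

With $g_2,\tilde g_2$ denoting the second entries of $g,\tilde g$, we have $\kappa p=\tilde g_2\varphi-g_2\varphi'$. Together with $\varphi=g\,\mathbf p$ and $p(u)\ne0$, this yields

$$-d\le\operatorname{ord}_u\varphi\le5d+3,\qquad n-7d-5\le\deg\varphi\le n+3d+1. \tag{4.1}$$

Since $\deg\varphi$ is a zero of $I_\infty$, we obtain (C2).

The two-dimensional space of all $g\,\mathbf y$ has Wronskian $\kappa/w$, up to a constant. As $R$ annihilates this space, we have

$$R=R_1\Big(\partial-\frac{\psi'}\psi\Big)\Big(\partial-\frac{\varphi'}\varphi\Big),\qquad\psi=\frac{\kappa}{w\varphi}, \tag{4.2}$$

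where $R_1$ has rational coefficients. Applying (4.2) to $(x-u)^s$ shows that $I_u$ vanishes at

$$s=-\alpha+\operatorname{ord}_u\kappa-\operatorname{ord}_u\varphi+1.$$

By (4.1), this gives (C3).

Finally, $\psi'/\psi=a+\mathcal O(1/x)$ for the Laguerre type, and $\psi'/\psi=2a^2(x-u)+\mathcal O(1/x)$ for the Hermite type. Condition (C4) follows from (4.2), since $\chi_0$, $\chi_1$ and the map $R\mapsto R^*$ are multiplicative. □

The algorithm may use prior knowledge in the form of a set $\mathcal D$ of classical bases that contains those of $f$. A membership test for $\mathcal D$ counts as one operation. Without prior knowledge, $\mathcal D$ consists of all classical bases except the powers with centre $x_0$.

**Algorithm for reconstruction of sparse mixed expansions**

**Input:** $M$, $\mathcal D$, and $f^{(k)}(x_0)$ for $0\le k<100M^3$.

1. Compute further Taylor coefficients of $f$ by Lemma 7, as they are needed.

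2. For $k=0,T,2T,\dots,MT$, perform steps 3–5 for $F=f^{(k)}$. Go to step 6 as soon as they succeed.

3. Compute $R\ne0$ of order and degree at most $12M$ with $RF=0$. Let $\mathcal C$ consist of those indices in $\mathcal C(R)$ whose basis is the $k$-th derived basis of a member of $\mathcal D$.

4. For $e\in\mathcal C$, form the span of all $g\,\mathbf y$ with $g\in\mathcal G_{d_1}(e)$ and $y\in V_e$ holomorphic at $x_0$. Let $E_e$ be the kernel of $R$ on this span. Choose a linear basis of $\sum_eE_e$ in which every element is taken from one $E_e$. If $F\notin\sum_eE_e$, the step fails. Otherwise expand $F$, and collect the result by classes $\Gamma$ as $F=\sum_\Gamma F_\Gamma$.

5. For each $F_\Gamma\ne0$, try every classical basis of class $\Gamma$ that occurs in $\mathcal C$. Test whether $F_\Gamma=\sum y_e$, where $e\in\mathcal C$ runs over the indices of this basis and $y_e\in V_e$ is holomorphic at $x_0$. Keep a representation with the fewest nonzero $y_e$. The step fails if some $F_\Gamma$ has no representation, or if more than $M$ terms are kept in total.

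6. Replace each kept $y_e$ by the multiple of a polynomial of the corresponding basis in $\mathcal D$ whose $k$-th derivative it is. Subtract these terms from $f$, and call the difference $q$.

**Output:** the basis, degree and initial values at $x_0$ of each term, and the polynomial $q$.

We now show that the algorithm succeeds.

**Theorem 9.** *Let $f$ be an expansion (3.1) that satisfies (A) and whose bases lie in $\mathcal D$. With a number of operations polynomial in $M$, the algorithm returns a representation*

$$f=\sum_{l=1}^{M'}\tilde c_l\,p_{\tilde e_l}+q,\qquad M'\le M,\quad\deg q<MT, \tag{4.3}$$

*with bases in $\mathcal D$. Its class sums agree with those of (3.1) up to polynomials of degree less than $(M+1)T$. If all $n_j\ge T$, then $q=0$ and the class sums agree exactly.*

*Suppose in addition that no two different bases in $\mathcal D$ are contiguous. Then the terms of degree at least $(M+1)T$ in (4.3) and (3.1) are the same. If all $n_j\ge T$, then all terms are the same.*

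**Proof.** *Termination.* Call $k$ good if no $n_j$ lies in $[k,k+T)$. One of the $M+1$ values in step 2 is good. For a good $k$, the function $F$ is zero, in which case nothing is to be done, or it satisfies the assumptions of Lemma 8. Then its indices lie in $\mathcal C$, and $F\in\sum_eE_e$.

This space lies in the kernel of $R$, so its dimension is at most $12M$. Every element of an $E_e$ is a sum of at most two terms of size $d_1$. Comparing step 4 with the true expansion of $F$, we obtain a vanishing sum of at most $25M$ terms of size $d_1$. All indices have degree at least

$$T\ge30\cdot25M\,(d_1+50M).$$

By Theorem 5(i), the $F_\Gamma$ are the true class sums of $F$. Their true expansions are among those tested in step 5, so this step succeeds.

*Validity of the output.* Suppose that step 5 succeeds for some $k$, good or not. Then $F=\sum y_e$ with at most $M$ terms. We must show that each $y_e$ is a multiple of $p_e$.

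The spaces $V_e$ generate a Picard–Vessiot extension of $\mathbb C(x)$. An element of this field that is fixed by all differential automorphisms over $\mathbb C(x)$ is rational, see (van der Put & Singer, 2003), Theorem 1.27. Each such automorphism $\gamma$ preserves every $V_e$ and fixes $F$. Hence $\sum(\gamma y_e-y_e)=0$. Since $T\ge60M^2$, Theorem 5(i) shows that $\gamma$ fixes every $F_\Gamma$. Thus $F_\Gamma$ is rational.

The terms of $F_\Gamma$ are eigenfunctions of one operator $\mathcal L$ with distinct eigenvalues. Each is obtained from $F_\Gamma$ by applying a polynomial in $\mathcal L$, and so is rational. By Lemma 1(i), it is a multiple of $p_e$. For powers this is immediate. Step 6 is therefore well defined, and $q^{(k)}=0$. This proves (4.3).

*Comparison with (3.1).* The difference of the sums of terms in (3.1) and (4.3) has at most $2M$ terms and degree less than $MT$. By Theorem 5(ii), its class sums have degree less than $MT+480M^3\le(M+1)T$. If all $n_j\ge T$, then $k=0$ is good, so $q=0$ and the class sums agree. If each class contains at most one basis of $\mathcal D$, we compare coefficients in that basis to obtain the remaining assertions.

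*Number of operations.* Steps 3–5 consist of linear algebra on sums of polynomially many terms of polynomial size, all meromorphic at $x_0$. By Theorem 2, polynomially many Laurent coefficients decide whether such a sum vanishes. For $f$, these are supplied by Lemma 7. For the solutions in $V_e$ that are holomorphic at $x_0$, they follow from the initial values by the recurrence given by (2.1). No value of $p_e$ is needed.

In step 6, the equation $y=-\mathcal Ly/\lambda_n$ expresses a term of positive degree through its derivatives. We apply it $k\le MT$ times. □

The additional assumption on $\mathcal D$ holds, for example, for the set of all affine images of the Legendre, first-kind Chebyshev, Laguerre ($\alpha=0$), Hermite and power bases. In particular it covers (1.1), and sums of powers with arbitrarily repeated centres.

If all terms belong to one unknown basis, the terms of low degree can be identified as well.

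**Corollary 10.** *Suppose that $\deg f\ge MT$ and that $f$ has at most $M$ terms in some classical basis. From the same data, one can compute a classical basis in which $f$ has the fewest terms, together with all active degrees, using polynomially many operations in $M$. As before, powers with centre $x_0$ are excluded.*

**Proof.** Perform step 3 for all $k$, without prior knowledge. Fix a best basis and a value $k$ that is good for it. Since $f^{(k)}\ne0$, Lemma 8 shows that its $k$-th derived basis occurs in the list. This leaves polynomially many bases to try.

For each of them, let $\Lambda$ be the monic polynomial of least degree with $\Lambda(\mathcal L)f=0$. Its zeros are the numbers $-\lambda_n$ of the active degrees, and they are simple. By Theorem 2 and Lemma 7, linear algebra decides whether $\deg\Lambda\le M$, and finds $\Lambda$ in that case. □

## 5. Sparse sums of zonal harmonics

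We now consider, on the unit sphere $\mathbb S^2$, the rotation invariant sparse model

$$F(\xi)=\sum_{j=1}^Mc_j\,P_{n_j}(\langle\xi,\eta_j\rangle),\qquad\eta_j\in\mathbb S^2, \tag{5.1}$$

where $c_j\neq0$ and the pairs $(n_j,\pm\eta_j)$ are distinct. Let $F_n$ be the sum of the terms of degree $n$. We place the observation point at the north pole and use $(\xi_1,\xi_2)$ as local coordinates. If all axes pass through the pole, (5.1) is the expansion studied in (Peter, Plonka & Roşca, 2013).

**Theorem 11.** *(i) A nonzero function (5.1) vanishes at any point to order less than $12M^2+4M$.*

*(ii) From the partial derivatives of $F$ of order less than $102M^3$ at the pole, one can compute with polynomially many operations in $M$:*

- *all $n$ with $F_n\ne0$;*
- *for $n\le T$, the coefficients of $F_n$ in the standard spherical harmonics;*
- *for every term with $n_j>T$, its axis $\pm\eta_j$ and the initial values of $c_jP_{n_j}$ at $\eta_{j,3}$.*

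**Proof.** The complex lines $(t,\pm it,1)$ lie on the complexified sphere. Restricting $F_n$ to them gives

$$f_n^\pm(t)=\sum_{n_j=n}c_j\,P_n\big((\eta_{j,1}\pm i\eta_{j,2})\,t+\eta_{j,3}\big).$$

These are expansions (3.1), in which a term with polar axis contributes a constant. Their derivatives at $0$ are the values $(\partial_1\pm i\partial_2)^kF_n$ at the pole.

Expand $F_n$ in the spherical harmonics $(\xi_1\mp i\xi_2)^kP_n^{(k)}(\xi_3)$, $0\le k\le n$, with coefficients $\gamma_k^\pm$. The term $k=0$ is taken once, with coefficient $\gamma_0^+=\gamma_0^-$. By Theorem 2 of (Peter, Plonka & Roşca, 2013), $P_n^{(k)}(1)=(n+k)!/(2^kk!\,(n-k)!)$. Hence

$$f_n^\pm(t)=\sum_{k=0}^n\gamma_k^\pm\,\frac{(n+k)!}{k!\,(n-k)!}\,t^k. \tag{5.2}$$

In particular, $f_n^+$ and $f_n^-$ determine $F_n$.

(i) Choose $n$ with $F_n\neq0$. One of $f_n^\pm$ is nonzero, so by Theorem 2 of the present paper $F_n$ vanishes to order less than $12M^2+2M$. The function $F_n$ is obtained from $F$ by a polynomial of degree at most $M-1$ in the Laplace–Beltrami operator $\Delta$. Each application of $\Delta$ lowers the order of vanishing by at most two. This proves (i).

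(ii) For any polynomial $\Lambda$, the function $\Lambda(\Delta)F$ is again of the form (5.1), with at most $M$ terms. By (i), the data allow us to find by linear algebra the monic $\Lambda$ of least degree with $\Lambda(\Delta)F=0$. Its zeros are the numbers $-n(n+1)$ with $F_n\ne0$.

We then know the derivatives of each $F_n$ of order less than $100M^3$. Lemma 7 supplies further Taylor coefficients of $f_n^\pm$. For $n\le T$, we read the coefficients $\gamma_k^\pm$ from (5.2).

For $n>T$, apply Theorem 9 to $(f_n^+)'$, with $\mathcal D$ the set of Jacobi bases with $\alpha=\beta=1$. All degrees equal $n-1\ge T$, and different non-polar axes give different bases. Hence all non-polar terms are recovered. The zeros $u,v$ of $\sigma$ give the axis, up to sign, by

$$\eta_{j,1}+i\eta_{j,2}=\frac2{u-v},\qquad\eta_{j,3}=-\frac{u+v}{u-v}.$$

One integration, as in step 6, gives the initial values of the term. Subtracting these terms from $f_n^+(0)$ leaves the coefficient of the polar term. □

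We close with some remarks on the assumptions.

**Remark 12.** Contiguous bases cannot be separated, as the Chebyshev identity $2T_n=U_n-U_{n-2}$ shows. For bounded parameters, however, (A) costs only a constant factor. Raising $\alpha$ or $\beta$ by one expresses a basis polynomial by two consecutive polynomials of the new basis. If all parameters are at most an integer $s$, every expansion (3.1) can therefore be rewritten with at most $(2s+1)M$ terms so that (A) holds.

**Remark 13.** Some lower bound on the degrees is necessary for the identification of terms, since any $n+2$ polynomials of degree $n$ are dependent. This gives only a bound linear in $M$, and we do not know the optimal orders of our thresholds. The constants have not been optimized. The cubic number of input values is used only in Lemma 7. An annihilating operator of order and degree at most $12M$ can already be found from $170M^2$ values. If it is nonsingular at $x_0$, it continues the Taylor series, and these values suffice.

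**Remark 14.** All results concern exact data and exact operations. We make no claim about numerical stability or bit complexity.
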